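\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\Re}{\mathop{\mathrm{Re}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{Polar Decompositions of Matrices of Any Rank \\ in a Scalar Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sui and Gondolo introduced a polar decomposition $F=WS$ of a real or complex $m\times n$ matrix, $m\ge n$, with respect to bilinear or sesquilinear products given by arbitrary nonsingular matrices $M$ and $N$. Their theorem requires $F^{[M,N]}F$ to be nonsingular, where $F^{[M,N]}$ is the adjoint of $F$. Here we allow $S$ to have the eigenvalue zero, take the sign of zero to be $+1$, and settle existence and uniqueness for every $F$ and all nonsingular $M$ and $N$. The decomposition exists if and only if $(F^{[M,N]})^{[N,M]}=F$ and a certain direct summand of $F$, unique up to unitary equivalence and computable in at most $n$ deflation steps, has no columns. The proof rests on a cancellation theorem: if $F\oplus G$ and $G$ are each a unitary times a selfadjoint matrix, then so is $F$. This also settles the existence of the unitary--selfadjoint factorization of a square matrix in any scalar product. For square matrices and sesquilinear forms, the condition on the summand becomes the equality of the positive indices of two explicit quadratic forms. For square matrices and forms with diagonalizable cosquares, it becomes a finite list of congruence and rank conditions.
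\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\K$ is $\mathbb{R}$ or $\mathbb{C}$, and a scalar product on $\K^n$ is a form
\begin{align}
[x,y]_N=x^\# Ny
\end{align}
with $N\in\K^{n\times n}$ nonsingular. The symbol $\#$ stands for the transpose when the form is real or complex bilinear, and for the conjugate transpose when it is sesquilinear. One of these three kinds of form is fixed, and no symmetry of $N$ is assumed. For $\lambda\in\mathbb{C}$ we write accordingly $\lambda^\#=\lambda$ or $\lambda^\#=\bar\lambda$.

If $\K^m$ carries the scalar product defined by $M$, the adjoint of $F\in\K^{m\times n}$ is
\begin{align}
F^\star=F^{[M,N]}=N^{-1}F^\# M ,
\end{align}
so that $[Fx,y]_M=[x,F^\star y]_N$. The star always refers to the scalar products on the domain and the target of the matrix. Thus $F^{\star\star}=(F^{[M,N]})^{[N,M]}$ and $(XY)^\star=Y^\star X^\star$. An operator $S$ on a scalar product space is selfadjoint if $S^\star=S$. A square matrix $U$ between two such spaces is unitary if $U^\star U=I$. We put
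\begin{align}
A=F^\star F,\qquad A'=FF^\star .
\end{align}

In Euclidean spaces, every $F$ with $m\ge n$ can be written as
\begin{align}
\label{eq:US}
F=US,\qquad U^\star U=I_n,\qquad S^\star=S,
\end{align}
whatever its rank. In other scalar products both the negative and the zero eigenvalues of $A$ can prevent this.

For nonsingular square $F$ and arbitrary $M=N$, a decomposition (\ref{eq:US}) with the spectrum of $S$ in the open right half-plane exists exactly when $F^{\star\star}=F$ and $A$ has no negative eigenvalue~\cite{HMMT,MMT}. For singular square $F$, the criteria known to us concern special scalar products. Kaplansky~\cite{Kaplansky} proved that for the complex bilinear form $N=I_n$ the decomposition exists if and only if $A$ and $A'$ are similar (see also~\cite{HornMerino}). Hermitian and real symmetric $N$ were treated by Bolshakov, van der Mee, Ran, Reichstein and Rodman~\cite{BMRRR}, and Mehl, Ran and Rodman~\cite{MRR} gave a criterion for Hermitian $N$ that compares the canonical forms of $A$ and $A'$. The quaternion Hermitian case is in~\cite{Quaternion}. Complex bilinear forms that are skew-symmetric, or whose cosquare $N^{-T}N$ is of a special type, are studied in~\cite{MPP,GMP,CruzGranario}.

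For rectangular matrices, Higham, Mehl and Tisseur~\cite{HMT} replace $U$ by a partial isometry. They assume that $M$ and $N$ form an orthosymmetric pair, and their decomposition exists if and only if $\ker A=\ker F$ and $A$ has neither a negative eigenvalue nor a nonsemisimple zero eigenvalue. Sui and Gondolo~\cite{SG} removed the obstruction from negative eigenvalues, for all $M$ and $N$, by asking for
\begin{align}
\label{eq:WS}
F=WS,\qquad W^\# MW=N\Sigma^{-1},\qquad \Sigma=\sigma(A),
\end{align}
where $\sigma$ is a generalized sign function. Their main theorem (Theorem~5.1 in~\cite{SG}) states that their decomposition exists if and only if $F^{\star\star}=F$ and $A$ is nonsingular, and that it is then unique.

In this paper, we remove the restriction that $A$ be nonsingular, still for arbitrary $M$ and $N$. We set $\sigma(0)=1$, allow zero as an eigenvalue of $S$, and keep all the other requirements of~\cite{SG}, including $W^{\star\star}=W$. The condition $F^{\star\star}=F$ remains necessary. We show that every matrix satisfying it is a direct sum of a square matrix of the form (\ref{eq:US}) and a \emph{core}, from which no such summand can be split off. The core is unique up to unitary equivalence. It is found in at most $n$ steps, each of which solves a linear system, diagonalizes a quadratic form and computes spectral projectors. Our main result, Theorem~\ref{thm:main}, states that (\ref{eq:WS}) exists if and only if $F^{\star\star}=F$ and the core of the nilpotent part of $F$ has no columns. It also determines when the factors are unique. The theorem of~\cite{SG} is the case in which the nilpotent part itself has no columns.

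The same method decides the existence of (\ref{eq:US}) for all square matrices and all scalar products. For sesquilinear forms it gives a single numerical equality, and for complex bilinear forms the nonvanishing of a single polynomial (Theorem~\ref{thm:polar}). When the cosquares are diagonalizable, it gives congruence and rank conditions that extend Kaplansky's theorem (Theorem~\ref{thm:explicit}). For real bilinear forms with nondiagonalizable cosquares, our criterion is the finite procedure above and not a single formula. The central step is the cancellation Theorem~\ref{thm:cancel}, which ensures that no choice made during the procedure can affect the outcome.

Section~\ref{sec:def} contains the definitions and the reduction to the nilpotent part. In Section~\ref{sec:trace} we introduce the trace form and construct the core. Square matrices are treated in Section~\ref{sec:square} and rectangular matrices in Section~\ref{sec:rect}. Section~\ref{sec:exmp} closes with comments and examples.

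\section{Some preliminary definitions}
\label{sec:def}

We regard an $m\times n$ matrix as a map $F:V\to V'$ between scalar product spaces, and call $m+n$ its size. Either dimension may be zero. Two spaces are isometric if there is a unitary between them, that is, if the matrices of their forms are congruent ($N=Z^\# MZ$ with $Z$ nonsingular).

The cosquare $C=C_N=N^{-\#}N$ is characterized by the first of the identities
\begin{align}
\label{eq:cosquare}
[y,x]_N^\#=[Cx,y]_N,\qquad C^\star=C^{-1},\qquad F^{\star\star}=C_M^{-1}FC_N .
\end{align}

\begin{defn}(admissible)
A matrix $F$ is admissible if $F^{\star\star}=F$, or equivalently if $FC_N=C_MF$.
\end{defn}

Selfadjoint and unitary matrices are admissible, and so are sums, products, inverses and adjoints of admissible matrices. If $F$ is admissible, then $A$, $A'$ and all real polynomials in either of them are selfadjoint.

Direct sums of scalar product spaces carry the block diagonal form. The range and the kernel of a selfadjoint projector are orthogonal in both orders, so they give such a direct sum. Hence selfadjoint projectors $P$, $P'$ with $FP=P'F$ split $F$ into a direct sum of two matrices, which are admissible if $F$ is. We write $F\cong G$, and call $F$ and $G$ unitarily equivalent, if $U'F=GU$ for some unitary $U$ and $U'$. An admissible matrix of positive size is indecomposable if it is not equivalent to a direct sum of two matrices of positive size.

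\begin{defn}(polar)
A matrix is polar if it is a product $US$ with $U$ unitary and $S$ selfadjoint.
\end{defn}

Direct sums of polar matrices, and matrices equivalent to polar ones, are polar. A polar matrix $F=US$ is square and admissible, and $F\cong F^\star$ because $U^\star F=F^\star U$.

\begin{defn}(dilation)
The dilation of an admissible $X:V\to V'$ is the operator
\begin{align}
\hat X=\begin{pmatrix}0&X^\star\\X&0\end{pmatrix}\quad\text{on } V\oplus V' .
\end{align}
A map between two spaces of the form $V\oplus V'$ is even if it is block diagonal, and odd if it is block antidiagonal.
\end{defn}

The dilations are exactly the odd selfadjoint operators. For every admissible $X$, the matrix $X\oplus X^\star$ is polar, since it is $\hat X$ followed by the interchange $V\oplus V'\to V'\oplus V$.

A generalized sign function~\cite{SG} is a primary matrix function $\sigma$ whose prescribed values and derivatives satisfy, for $\lambda\neq0$,
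\begin{align}
|\sigma(\lambda)|=1,\qquad \lambda\sigma(\lambda)\notin(-\infty,0],\qquad \sigma^{(j)}(\bar\lambda)=\overline{\sigma^{(j)}(\lambda)} .
\end{align}
We add $\sigma(0)=1$ and $\sigma^{(j)}(0)=0$ for $j\ge1$. By Hermite interpolation at the eigenvalues and their conjugates, a primary function with this conjugation symmetry agrees, on any finite set of matrices, with a real polynomial. This applies to $\sigma$ and to the principal square root.

\begin{defn}(right and left decompositions)
Let $\Sigma=\sigma(A)$ and $\Sigma'=\sigma(A')$. A right decomposition is a factorization $F=WS$ in which $W$ is admissible with $W^\star W=\Sigma^{-1}$, and $S$ is selfadjoint with respect to both $N$ and $N\Sigma$. A left decomposition is a factorization $F=S'W'$ in which $W'$ is admissible with $W'W'^\star=\Sigma'^{-1}$, and $S'$ is selfadjoint with respect to both $M$ and $M\Sigma'$. The nonzero eigenvalues of $S$ and $S'$ are required to have positive real part.
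\end{defn}

When $A$, respectively $A'$, is nonsingular, these are the decompositions of~\cite{SG}.

Let $F$ be admissible. The spectral projector of $\hat F^2=A\oplus A'$ for the eigenvalue zero is even, selfadjoint and commutes with $\hat F$. It therefore gives a splitting
\begin{align}
F=F_0\oplus F_1,\qquad F_0:V_0=\ker A^n\to V_0'=\ker A'^m ,
\end{align}
with $\hat F_0$ nilpotent and $F_1$ square and nonsingular. We call $F_0$ the nilpotent part of $F$. Correspondingly $A=A_0\oplus A_1$ and $\Sigma=I\oplus\Sigma_1$.

\begin{pro}
\label{pro:reduce}
A matrix with a right decomposition is admissible. For admissible $F$, a pair $W,S$ is a right decomposition if and only if $W=W_0\oplus W_1$ and $S=S_0\oplus S_1$, where $S_1=(\Sigma_1A_1)^{1/2}$, $W_1=F_1S_1^{-1}$, and
\begin{align}
\label{eq:F0}
F_0=W_0S_0,\qquad W_0^{\star\star}=W_0,\qquad W_0^\star W_0=I,\qquad S_0^\star=S_0 .
\end{align}
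\end{pro}

\begin{proof}
IF: The factors of $F_1$ are those of~\cite{SG}. The matrix $\Sigma_1A_1$ has no eigenvalue in $(-\infty,0]$, and its principal square root $S_1$ is a real polynomial in $A_1$. So $S_1$ is selfadjoint and commutes with $\Sigma_1$, $W_1$ is admissible, and $W_1^\star W_1=S_1^{-1}A_1S_1^{-1}=\Sigma_1^{-1}$. An $N$-selfadjoint matrix is $N\Sigma$-selfadjoint exactly when it commutes with $\Sigma$, as $S$ does. Finally $S_0^2=A_0$, so $S_0$ is nilpotent.

ONLY IF: In any right decomposition both factors are admissible, and hence so is $F$. Since $S$ commutes with $\Sigma$,
\begin{align}
\label{eq:intertwine}
A=\Sigma^{-1}S^2,\qquad SA=AS,\qquad A'W=WS^2W^\star W=WA .
\end{align}
Thus $S$ and $W$ respect the splitting, and (\ref{eq:F0}) holds. The matrix $S_1^2=\Sigma_1A_1$ is nonsingular, so the spectrum of $S_1$ lies in the open right half-plane and $S_1$ is the principal square root.
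\end{proof}

\section{The trace form and the core of a matrix}
\label{sec:trace}

In this section, $F:V\to V'$ and $G$ are admissible. We attach to them two real vector spaces, each defined by linear equations:
\begin{align}
\cL(F)&=\{X:V\to V' \text{ admissible}:\ X^\star F=F^\star X,\ XF^\star=FX^\star\},\\
\cH(F,G)&=\{X\oplus X' \text{ admissible}:\ X'F=GX,\ XF^\star=G^\star X'\}.
\end{align}
In the second line, $X$ acts between the domains of $F$ and $G$, and $X'$ between their targets. The dilations of the elements of $\cL(F)$ are the odd selfadjoint operators that commute with $\hat F$. The elements of $\cH(F,G)$ are the even admissible $Z$ with $Z\hat F=\hat GZ$.

For an admissible $U$ with $U^\star U=I$,
\begin{align}
\label{eq:linear}
F=US \text{ for some selfadjoint } S\quad\Longleftrightarrow\quad U\in\cL(F).
\end{align}
Indeed, if $F=US$, then $U^\star F=S$ and $FU^\star=USU^\star$ are selfadjoint. If $U\in\cL(F)$, then $S=F^\star U$ is selfadjoint and $US=FU^\star U=F$.

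\begin{defn}(trace form)
The trace form is the real quadratic form
\begin{align}
q(X)=\Re\tr(X^\star X).
\end{align}
We write $p(F)$ and $h(F,G)$ for its positive index (number of positive squares) on $\cL(F)$ and on $\cH(F,G)$, respectively. The matrix $F$ is reduced if $p(F)=0$.
\end{defn}

On admissible matrices, $\Re\tr(X^\star Y)$ is symmetric in $X$ and $Y$, and $q(X)=\frac12\Re\tr\hat X^2$. The numbers $p$ and $h$ are invariant under unitary equivalence, and $h(F^\star,G^\star)=h(F,G)$. The value of $q$ on a block matrix is the sum of its values on the blocks, so $h$ is additive over direct sums in each argument. Also
\begin{align}
\label{eq:padd}
p(F\oplus G)=p(F)+p(G)+h(F,G^\star).
\end{align}
To see this, write an odd selfadjoint operator commuting with $\hat F\oplus\hat G$ as $\left(\begin{smallmatrix}\hat X&c^\star\\c&\hat Y\end{smallmatrix}\right)$. Here $X\in\cL(F)$ and $Y\in\cL(G)$ are arbitrary, and $c$ is an arbitrary odd admissible map with $c\hat F=\hat Gc$. After interchanging the two summands of its target, $c$ is an element of $\cH(F,G^\star)$. The trace form is $q(X)+q(Y)+q(c)$.

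The next lemma applies the usual formula $X(X^\star X)^{-1/2}$ for a polar factor to a part of the spectrum.

\begin{lem}
\label{lem:normal}
Let $X$ be admissible, and let $P$ and $P'$ be the spectral projectors of $X^\star X$ and $XX^\star$ for the eigenvalues outside $(-\infty,0]$.
\begin{enumerate}
\item[(a)] If $q(X)>0$, then $P\neq0$.
\item[(b)] If $X\in\cL(F)$, then $F$ has the polar direct summand $F:PV\to P'V'$.
\item[(c)] If $X\in\cH(F,G)$, then $F$ and $G$ have equivalent direct summands of size $\rank P$.
\end{enumerate}
\end{lem}

\begin{proof}
If $q(X)>0$, some eigenvalue of $X^\star X$ has positive real part. This is (a).

Consider the function equal to the principal value of $\lambda^{-1/2}$ outside $(-\infty,0]$, and equal to zero, with zero derivatives, on $(-\infty,0]$. Let $f$ be a real polynomial that agrees with it on $X^\star X$ and $XX^\star$. Then $U=Xf(X^\star X)=f(XX^\star)X$ is admissible, and
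\begin{align}
U^\star U=P,\qquad UU^\star=P',\qquad U=UP=P'U .
\end{align}
So $P$ and $P'$ are selfadjoint, and $U$ restricts to a unitary between their ranges.

In case (b), $\hat U=\hat Xf(\hat X^2)$ commutes with $\hat F$, and so does $\hat U^2=P\oplus P'$. Thus $FP=P'F$, and the summand is polar by (\ref{eq:linear}).

In case (c), $X^\star X$ is even and commutes with $\hat F$, so $U\in\cH(F,G)$. The projectors $P$ and $P'$ are even and commute with $\hat F$ and $\hat G$, respectively. They define summands of $F$ and $G$, and $U$ is a unitary equivalence between these.
\end{proof}

It follows that $F$ is reduced if and only if it has no polar summand of positive size. One direction is given by (a) and (b). For the other, the unitary factor of such a summand, extended by zero, is an element of $\cL(F)$ with $q>0$.

\begin{defn}(deflation)
A deflation step chooses any $X\in\cL(F)$ with $q(X)>0$ and replaces $F$ by its summand $F:\ker P\to\ker P'$, with $P$ and $P'$ as in Lemma~\ref{lem:normal}.
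\end{defn}

Each step removes at least one column. After at most $n$ steps we therefore reach
\begin{align}
\label{eq:deflate}
F\cong F_p\oplus R,\qquad F_p \text{ polar},\qquad R\text{ reduced}.
\end{align}
We shall prove that $R$ does not depend on the choices made.

The uniqueness statement in the following proposition is a case of Sergeichuk's law of inertia for systems of forms and mappings~\cite{Sergeichuk}. We derive it from the trace form, because we need the formula.

\begin{pro}
\label{pro:mult}
In every decomposition of $F$ into indecomposable summands, the number of summands equivalent to a given indecomposable $Y$ is $\mu_F(Y)=h(Y,F)/h(Y,Y)$. Moreover, summing over the classes of indecomposables,
\begin{align}
\label{eq:h}
h(F,G)=\sum_Y\mu_F(Y)\,\mu_G(Y)\,h(Y,Y).
\end{align}
\end{pro}

\begin{proof}
The identity belongs to $\cH(Y,Y)$, so $h(Y,Y)>0$. By Lemma~\ref{lem:normal} (a) and (c), $h(Y,Y')=0$ for inequivalent indecomposables. Both statements now follow from the additivity of $h$.
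\end{proof}

Applied to matrices without columns, the proposition gives Witt cancellation: if the spaces $V\oplus V''$ and $V'\oplus V''$ are isometric, then so are $V$ and $V'$.

\begin{thm}
\label{thm:cancel}
If $F\oplus G$ and $G$ are polar, then $F$ is polar.
\end{thm}

\begin{proof}
The matrix $F$ is square, say $n\times n$. By moving the summand $F_p$ of (\ref{eq:deflate}) from $F$ to $G$, we may assume that $F$ is reduced. We show that $n=0$.

By (\ref{eq:linear}), the dilations of the unitary factors of $F\oplus G$ and of $G$ are odd selfadjoint involutions
\begin{align}
J=\begin{pmatrix}a&b\\c&d\end{pmatrix}\quad\text{and}\quad e
\end{align}
that commute with $\hat F\oplus\hat G$ and with $\hat G$, respectively. Here $a$ acts on the space of $\hat F$, and $d$ on that of $\hat G$. We eliminate the second space by a feedback formula of the kind used in scattering theory~\cite{Redheffer}:
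\begin{align}
\Phi(z)=a+z\,b\,(e-zd)^{-1}c .
\end{align}
Since $e$ is invertible, $\Phi(z)$ and $\Phi(1/z)$ are defined for all but finitely many real $z$. We claim that
\begin{align}
\label{eq:Phi}
\Phi(1/z)\,\Phi(z)=I .
\end{align}
Given $x$, put $y=z(e-zd)^{-1}cx$, $x'=\Phi(z)x$ and $y'=z^{-1}ey$. Then $ax+by=x'$ and $cx+dy=y'$. Since $J^2=I$ and $e^2=I$, it follows that
\begin{align}
ax'+by'=x,\qquad cx'+dy'=y=z\,ey' .
\end{align}
The second equation gives $y'=z^{-1}(e-z^{-1}d)^{-1}cx'$, and then the first gives $x=\Phi(1/z)x'$. This proves (\ref{eq:Phi}).

The maps $a,b,c,d,e$ are odd and intertwine the relevant dilations $\hat F$ and $\hat G$. Also $a,d,e$ are selfadjoint, $b^\star=c$ and $c^\star=b$. For real $z$, therefore, $\Phi(z)$ is odd, selfadjoint and commutes with $\hat F$. So it is the dilation of some $X(z)\in\cL(F)$. Take a real basis $X_1,\dots,X_l$ of $\cL(F)$ that diagonalizes $q$. Then $X(z)=\sum_j\varphi_j(z)X_j$, where the $\varphi_j$ are rational functions with real coefficients. The first diagonal block of (\ref{eq:Phi}) is $X(1/z)^\star X(z)=I_n$. The real part of its trace is
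\begin{align}
\sum_j q(X_j)\,\varphi_j(1/z)\,\varphi_j(z)=n .
\end{align}
This is an identity between rational functions, so it also holds at all but finitely many complex $z$ with $|z|=1$. At such a point $\varphi_j(1/z)=\overline{\varphi_j(z)}$. Since $F$ is reduced, every $q(X_j)\le0$, and we obtain $n=\sum_jq(X_j)|\varphi_j(z)|^2\le0$.
\end{proof}

We call an indecomposable $Y$ exceptional if $Y\cong Y^\star$ but $Y$ is not polar.

\begin{thm}
\label{thm:core}
Let $F$ be admissible.
\begin{enumerate}
\item[(a)] $F$ is polar if and only if $\mu_F(Y)=\mu_F(Y^\star)$ for every indecomposable $Y$, and $\mu_F(Y)$ is even for every exceptional $Y$.
\item[(b)] In every splitting (\ref{eq:deflate}), the matrix $R$ is the same up to unitary equivalence.
\end{enumerate}
\end{thm}

\begin{proof}
(a) IF: The matrix $F$ is a direct sum of polar indecomposables and of pairs $Y\oplus Y^\star$, which are polar.

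ONLY IF: The first condition follows from $F\cong F^\star$. Remove from $F$ all the polar indecomposables and as many pairs $Y\oplus Y^\star$ as possible. What remains is a sum $G=Y_1\oplus\dots\oplus Y_l$ that contains once each exceptional class of odd multiplicity. By Theorem~\ref{thm:cancel}, $G$ is polar. On the other hand $p(Y_i)=0$, because $Y_i$ is indecomposable and not polar, and $h(Y_i,Y_j^\star)=h(Y_i,Y_j)=0$ for $i\ne j$. By (\ref{eq:padd}), $G$ is reduced. Hence $l=0$.

(b) A reduced matrix contains no polar indecomposable and no pair $Y\oplus Y^\star$. Applying (a) to $F_p$, we find
\begin{align}
\mu_R(Y)=\begin{cases}
0, & Y \text{ polar},\\
\mu_F(Y) \bmod 2, & Y \text{ exceptional},\\
\max\{\mu_F(Y)-\mu_F(Y^\star),0\}, & Y\not\cong Y^\star .
\end{cases}
\end{align}
These numbers depend only on $F$.
\end{proof}

\begin{defn}(core)
The core of an admissible matrix $F$ is the matrix $R$ in (\ref{eq:deflate}), that is, the result of any sequence of deflation steps that cannot be continued.
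\end{defn}

\section{Right and left decompositions of square matrices of any rank}
\label{sec:square}

We begin with the decomposition (\ref{eq:US}). Part (b) below is modeled on the similarity criterion of Byrnes and Gauger~\cite{ByrnesGauger}, with positive indices in place of the dimensions of spaces of intertwining matrices. The determinant of a $0\times0$ matrix is taken to be $1$.

\begin{thm}
\label{thm:polar}
Let $M,N\in\K^{n\times n}$ be nonsingular and let $F\in\K^{n\times n}$ be admissible.
\begin{enumerate}
\item[(a)] $F$ is polar if and only if its core has size zero.
\item[(b)] $h(F,F^\star)\le h(F,F)$, with equality if and only if $F\oplus F$ is polar.
\item[(c)] For sesquilinear forms, $F$ is polar if and only if $h(F,F^\star)=h(F,F)$.
\item[(d)] For complex bilinear forms, $F$ is polar if and only if $\det X$ does not vanish identically on $\cL(F)$.
\end{enumerate}
\end{thm}

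\begin{proof}
Part (a) follows from (\ref{eq:deflate}) and Theorem~\ref{thm:core}(b).

(b) We have $\mu_{F^\star}(Y)=\mu_F(Y^\star)$ and $h(Y^\star,Y^\star)=h(Y,Y)$. So (\ref{eq:h}) gives
\begin{align}
h(F,F)-h(F,F^\star)=\frac12\sum_Y\big(\mu_F(Y)-\mu_F(Y^\star)\big)^2\,h(Y,Y).
\end{align}
All the multiplicities in $F\oplus F$ are even, and Theorem~\ref{thm:core}(a) applies.

(c) By the last formula and Theorem~\ref{thm:core}(a), it is enough to show that no $Y$ is exceptional. An equivalence $Y\cong Y^\star$ gives an odd unitary operator $K$ that commutes with $\hat Y$. The operators $K_1=(K+K^\star)/2$ and $K_2=(K-K^\star)/(2i)$ are odd, selfadjoint and commute with $\hat Y$, and $K_1^2+K_2^2=I$. One of them thus has $\Re\tr K_j^2>0$. So $p(Y)>0$, and the indecomposable $Y$ is polar.

(d) Necessity follows from (\ref{eq:linear}). Conversely, let $X\in\cL(F)$ be nonsingular. For complex bilinear forms, $e^{i\theta}X\in\cL(F)$ and $(e^{i\theta}X)^\star(e^{i\theta}X)=e^{2i\theta}X^\star X$. For a suitable real $\theta$, this matrix has no eigenvalue in $(-\infty,0]$, and Lemma~\ref{lem:normal}(b) applies with $P=I$ and $P'=I$.
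\end{proof}

\begin{thm}
\label{thm:square}
Let $M,N\in\K^{n\times n}$ be nonsingular and let $\sigma$ be a generalized sign function. A matrix $F\in\K^{n\times n}$ has a right decomposition $F=WS$ if and only if it is admissible and its nilpotent part $F_0$ is polar, as decided by Theorem~\ref{thm:polar}. In this case $F=S'W$, with $S'=WSW^{-1}$, is a left decomposition.
\end{thm}

\begin{proof}
Since $F_0$ is square, the first statement is Proposition~\ref{pro:reduce}. By (\ref{eq:intertwine}), $A'=WAW^{-1}$, so $\Sigma'=W\Sigma W^{-1}$ commutes with $S'$. From $W^{-1}=\Sigma W^\star$ we get that $WW^\star=\Sigma'^{-1}$ and that $S'=W(S\Sigma)W^\star$ is selfadjoint. The spectra of $S'$ and $S$ coincide.
\end{proof}

When the cosquares are diagonalizable, no deflation is needed. For $\lambda\in\mathbb{C}$, let $\Pi_\lambda$ be the spectral projector of $C_N$, equal to zero if $\lambda$ is not an eigenvalue. For $\K=\mathbb{R}$ it acts on the complexification, to which the form is extended bilinearly.

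\begin{thm}
\label{thm:explicit}
Let $M,N\in\K^{n\times n}$ be nonsingular, with $C_M$ and $C_N$ diagonalizable over $\mathbb{C}$. An admissible $F\in\K^{n\times n}$ has a right decomposition if and only if, for $k=0,\dots,n-1$,
\begin{enumerate}
\item[(i)] $N\Sigma^{-1}A^k$ and $MA'^k$ are congruent over $\K$;
\item[(ii)] $\rank(FA^k\Pi_\lambda)=\rank(FA^k\Pi_{1/\lambda^\#})$ for all $\lambda\ne0$;
\item[(iii)] if the forms are bilinear, $\rank(FA^k\Pi_{-1})$ is even.
\end{enumerate}
\end{thm}

\begin{proof}
ONLY IF: Let $F=WS$, and let $k\ge0$ be arbitrary. By (\ref{eq:intertwine}), $W^\# MA'^kW=N\Sigma^{-1}A^k$, which is (i). Next, $FA^k=WB$, where $W$ is nonsingular and $B=SA^k$ is selfadjoint and so commutes with $C_N$. From $C_N^\star=C_N^{-1}$ we get $(B\Pi_\lambda)^\star=B\Pi_{1/\lambda^\#}$, which gives (ii). For bilinear forms $N^T=NC_N^{-1}$, so $(NB\Pi_{-1})^T=NB\Pi_{-1}C_N^{-1}=-NB\Pi_{-1}$. A skew-symmetric matrix has even rank, which gives (iii).

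IF: Write $F\cong F'\oplus R$, where $R$ is the core of $F_0$ and $F'$ is the sum of $F_1$ and the polar part of $F_0$. Then $F'$ has a right decomposition, and so satisfies (i)--(iii) for all $k$. Ranks are additive, hence $R$ satisfies (ii) and (iii). Each form in (i) has equal left and right radicals, and induces a scalar product on the quotient by the radical. By Witt cancellation, the two quotient spaces that belong to $R$ (for which $\Sigma=I$) are isometric for each $k\le n-1$.

Suppose that $R$ has positive size, and from now on let $V$ and $V'$ denote its domain and target. Put $T=\hat R$ and choose $s\ge0$ with $T^s\ne0=T^{s+1}$. Then $k=\lfloor s/2\rfloor\le n-1$. Give the nonzero space $\Omega=(V\oplus V')/\ker T^s$ the scalar product
\begin{align}
\beta(\pi x,\pi y)=[x,T^sy],
\end{align}
where $\pi$ is the quotient map. By (\ref{eq:cosquare}), the cosquare $C$ of $\beta$ is induced by that of $V\oplus V'$. So $\pi$ is admissible, and $\pi^\star\pi=T^s$. The subspaces $Q=\pi V$ and $Q'=\pi V'$ are complementary and $C$-invariant. We first construct a $\beta$-selfadjoint involution $D$ that interchanges them.

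If $s=2k$, then $Q$ and $Q'$ are orthogonal, and they are the two isometric quotient spaces above. Let $D$ be the dilation of a unitary $Q\to Q'$.

If $s=2k+1$, then $\beta$ vanishes on $Q\times Q$ and on $Q'\times Q'$, and pairs $Q$ with $Q'$ nondegenerately. The operator $C|_Q$ is diagonalizable over $\mathbb{C}$, and its eigenvalue $\lambda$ has multiplicity $\rank(R(R^\star R)^k\Pi_\lambda)$. By (ii) and (iii), $C|_Q$ is the cosquare of some scalar product $\gamma$ on $Q$. Indeed, the cosquare of $\left(\begin{smallmatrix}0&1\\\lambda&0\end{smallmatrix}\right)$ is $\mathrm{diag}(\lambda,1/\lambda^\#)$, that of $(1)$ is $(1)$, and that of the sesquilinear form $(e^{i\theta})$ is $(e^{2i\theta})$. For $\K=\mathbb{R}$, the nonreal eigenvalues are supplied by the real parts of the sesquilinear forms in this list. So $C|_Q$ is similar over $\K$ to the cosquare of a direct sum of such forms. Define an isomorphism $D_0:Q\to Q'$ by $\beta(x,D_0y)=\gamma(x,y)$. For $x,y\in Q$,
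\begin{align}
\beta(D_0x,y)^\#=\beta(Cy,D_0x)=\gamma(Cy,x)=\gamma(x,y)^\#=\beta(x,D_0y)^\# .
\end{align}
Hence the involution $D$ that equals $D_0$ on $Q$ and $D_0^{-1}$ on $Q'$ is selfadjoint.

Since the cosquares are semisimple, $\pi$ has an admissible right inverse $\rho$ with $\rho Q\subseteq V$ and $\rho Q'\subseteq V'$. Put
\begin{align}
\Delta=\rho D\rho^\star,\qquad J=\sum_{j=0}^sT^j\Delta T^{s-j}.
\end{align}
The map $\rho^\star$ sends $V,V'$ into $Q,Q'$ if $s$ is even, and into $Q',Q$ if $s$ is odd. In both cases $J$ is odd. It is selfadjoint, and it commutes with $T$ because $T^{s+1}=0$. Using $T^sJ=T^s\Delta T^s$ and $\pi\Delta\pi^\star=D$, we find
\begin{align}
\tr J^2=(s+1)\tr(T^s\Delta T^s\Delta)=(s+1)\tr D^2=(s+1)\dim\Omega>0 .
\end{align}
This contradicts $p(R)=0$. So $R$ has size zero, and Theorem~\ref{thm:square} applies.
\end{proof}

\section{Right and left decompositions of rectangular matrices of any rank}
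\label{sec:rect}

\begin{thm}
\label{thm:main}
Let $M\in\K^{m\times m}$ and $N\in\K^{n\times n}$ be any nonsingular matrices, $m\ge n$, and let $\sigma$ be a generalized sign function, extended to zero as in Section~\ref{sec:def}. A matrix $F\in\K^{m\times n}$ has a right decomposition $F=WS$ if and only if $(F^{[M,N]})^{[N,M]}=F$ and the core of its nilpotent part $F_0:V_0\to V_0'$ has no columns. For admissible $F$ the following also hold.
\begin{enumerate}
\item[(a)] The decomposition exists if and only if $V_0'$ is isometric to $V_0\oplus V''$ for some space $V''$, which is then unique up to isometry, and the square matrix $G=\begin{pmatrix}F_0&0\end{pmatrix}:V_0\oplus V''\to V_0'$ is polar. For sesquilinear forms, the last condition is $h(G,G^\star)=h(G,G)$.
\item[(b)] For complex bilinear forms, it exists if and only if $\det(X^\star X)$ does not vanish identically on $\cL(F_0)$.
\item[(c)] When it exists, $S$ is unique up to similarity. The matrix $S$ itself is unique if and only if $\rank F=\rank A^2$, and the pair $W,S$ is unique if and only if $A$ is nonsingular.
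\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{pro:reduce}, admissibility is necessary, and we must decide when (\ref{eq:F0}) can be solved. Let $R$ be the core of $F_0$.

IF: Write $F_0=F_p\oplus R$ with $F_p=US_0$ polar. As $R$ has no columns, the domain of $F_p$ is all of $V_0$. Let $W_0$ be $U$ followed by the inclusion of its target into $V_0'$. Then (\ref{eq:F0}) holds.

ONLY IF: By (\ref{eq:linear}), $W_0\in\cL(F_0)$. Lemma~\ref{lem:normal}(b) with $X=W_0$ has $P=I$. It splits $F_0$ into a polar matrix and a matrix without columns. The latter is reduced, so it is the core by Theorem~\ref{thm:core}(b).

(a) The space $V''$ is unique by Witt cancellation. We have $G=F_0\oplus O$, where $O:V''\to0$. If $R$ has no columns, its target serves as $V''$, and $G\cong F_p\oplus R\oplus R^\star$ is polar. Conversely, let $G$ be polar. Then
\begin{align}
G\oplus O^\star\cong(F_p\oplus O\oplus O^\star)\oplus R
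\end{align}
displays two splittings of one matrix into a polar and a reduced summand. By Theorem~\ref{thm:core}(b), $R\cong O^\star$, which has no columns. The last sentence of (a) is Theorem~\ref{thm:polar}(c).

(b) For necessity take $X=W_0$. Conversely, if $X\in\cL(F_0)$ and $X^\star X$ is nonsingular, then for a suitable $\theta$ the matrix $e^{i\theta}X\in\cL(F_0)$ has $P=I$ in Lemma~\ref{lem:normal}. As above, the core has no columns.

(c) The matrices $W_1$ and $S_1$ are fixed by Proposition~\ref{pro:reduce}. Since $W_0$ is injective and $S_0^2=A_0$,
\begin{align}
\rank S_0^{2k}=\rank A_0^k,\qquad \rank S_0^{2k+1}=\rank(F_0A_0^k),
\end{align}
and these ranks determine the nilpotent matrix $S_0$ up to similarity. If $W_0,S_0$ solves (\ref{eq:F0}), so does $-W_0,-S_0$. Hence $S$ is unique exactly when $F_0=0$, and the pair is unique exactly when $V_0=0$. Finally, $\rank F-\rank A^2=\rank F_0-\rank A_0^2$. If $F_0\neq0$ this number is positive, because either $A_0=0$ or $\rank A_0^2<\rank A_0\le\rank F_0$.
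\end{proof}

\begin{thm}
\label{thm:left}
Let $M$, $N$ and $\sigma$ be as in Theorem~\ref{thm:main}, but with $m\le n$. A matrix $F\in\K^{m\times n}$ has a left decomposition $F=S'W'$ if and only if it is admissible and the core of $F_0$ has no rows. When it exists, $S'$ is unique if and only if $\rank F=\rank A'^2$, and the pair is unique if and only if $A'$ is nonsingular.
\end{thm}

\begin{proof}
Admissibility is again necessary. For admissible $F$, taking adjoints turns the left decompositions of $F$ into the right decompositions of $F^\star$, and conversely. The nilpotent part of $F^\star$ is $F_0^\star$. Adjoints of polar matrices are polar, so adjoints of reduced matrices are reduced, and the core of $F_0^\star$ is the adjoint of the core of $F_0$. Now apply Theorem~\ref{thm:main} to $F^\star$.
\end{proof}

\section{Comments and examples}
\label{sec:exmp}

\subsection{Comments and examples on Theorems~\ref{thm:polar}--\ref{thm:explicit}}

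The test in Theorem~\ref{thm:polar}(c) needs no eigenvalues and no canonical forms. One solves two linear systems and counts the positive squares of two quadratic forms.

Theorem~\ref{thm:explicit} covers all orthosymmetric products, since their cosquares are scalar. For the complex bilinear form $M=N=I_n$ it reduces to $\rank A^k=\rank A'^k$ for all $k$, which is Kaplansky's condition~\cite{Kaplansky}. For Hermitian $M=N$ only (i) remains, a comparison of inertias that corresponds to the criterion of~\cite{MRR}. For a real or complex skew-symmetric bilinear form $M=N$, the conditions are that $\rank A^k=\rank A'^k$ and that $\rank(FA^k)$ is even, for all $k$.

For bilinear forms, the equality in Theorem~\ref{thm:polar}(b) does not imply that $F$ itself is polar.

\begin{exmp}
Take the real or complex bilinear form $M=N=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $F=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Then $F^\star=-F\cong F$, so $F\oplus F$ is polar. But $A=0$ and $F$ has odd rank, so $F$ is not polar, by (iii).
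\end{exmp}

For the next examples, let $E$ be a nilpotent matrix, $B=2I+E$, and
\begin{align}
M=N=N_E=\begin{pmatrix}0&I\\B&0\end{pmatrix},\qquad C_N=B\oplus B^{-\#}.
\end{align}
The admissible matrices are $\langle a,b\rangle=\mathrm{diag}(a,b^\#)$ with $a$ and $b$ commuting with $E$. One computes $\langle a,b\rangle^\star=\langle b,a\rangle$ and $\langle a,b\rangle\langle a',b'\rangle=\langle aa',b'b\rangle$. The unitary matrices are the $\langle w,w^{-1}\rangle$. So $\langle a,b\rangle$ is polar exactly when $a=wbw$ for some nonsingular $w$ that commutes with $E$.

\begin{exmp}
\label{exmp:t}
Let $E=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $F=\langle E,tE\rangle$ with $t$ real. Then $A=A'=0$ and $F=F_0$. The matrix $X=\langle a_0I+a_1E,\,b_0I+b_1E\rangle$ lies in $\cL(F)$ if and only if $b_0=ta_0$, and then $q(X)=4\Re(ta_0^2)$. Thus $F$ is its own core, and has no decomposition, if $t=0$ or if $\K=\mathbb{R}$ and $t<0$. In all the other cases
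\begin{align}
F=WS=\langle t^{-1/2}I,\,t^{1/2}I\rangle\,\langle t^{1/2}E,\,t^{1/2}E\rangle .
\end{align}
\end{exmp}

The diagonalizability assumption in Theorem~\ref{thm:explicit} cannot be dropped for any of the three kinds of form.

\begin{exmp}
Let $E=E_1\oplus E_2$, and let $j$ and $j'$ be injective maps with $jE_1=E_2j$ and $j'E_1=E_2j'$. Put $a(u,v)=(0,ju)$, $b(u,v)=(0,j'u)$ and $F=\langle a,b\rangle$. Then $A=A'=0$ and (i)--(iii) hold. Yet $F$ has a right decomposition if and only if some nonsingular $g$ commuting with $E_2$ maps $\range j'$ onto $\range j$.

Indeed, given $g$, define $g_1$ by $gj'g_1=j$. Then $w=g_1\oplus g$ commutes with $E$ and satisfies $a=wbw$. Conversely, if $a=wbw$, then $w$ maps $\range b$ onto $\range a$. The Krull--Schmidt theorem, applied to operators with a distinguished invariant subspace, cancels the common summand $(E_1,0)$ and yields $g$.

For instance, take $E_1=(0)$ and $E_2=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)\oplus(0)$, with the two ranges spanned by the first and third basis vectors. Only one of them lies in $\range E_2$, so there is no decomposition. In general, the existence problem contains the isomorphism problem for invariant subspaces of nilpotent operators, whose classification is wild once the nilpotency index may reach seven (see~\cite{RS}). A criterion for all scalar products therefore cannot be expected to come from a list of canonical blocks.
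\end{exmp}

\subsection{Comments and examples on Theorems~\ref{thm:main} and~\ref{thm:left}}

The existence of a decomposition does not depend on the values of $\sigma$ away from zero. If $A$ is nonsingular, then $V_0=0$ and Theorem~\ref{thm:main} is Theorem~5.1 of~\cite{SG}. The condition $\rank F=\rank A^2$ for the uniqueness of $S$ says that $\ker A=\ker F$ and that the zero eigenvalue of $A$ is semisimple. These are the conditions at zero in~\cite{HMT}. Here they govern uniqueness, and they are not needed for existence.

\begin{exmp}
With $E$ as in Example~\ref{exmp:t}, take the real bilinear forms $N=(1)\oplus N_E$ and $M=(-1)\oplus N_E\oplus(1)$, and the $6\times5$ matrix
\begin{align}
F=\begin{pmatrix}2&0\\0&\langle E,4E\rangle\\0&0\end{pmatrix}
=\begin{pmatrix}1&0\\0&\langle \frac12I,2I\rangle\\0&0\end{pmatrix}
\begin{pmatrix}2&0\\0&\langle 2E,2E\rangle\end{pmatrix}.
\end{align}
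Here $A=(-4)\oplus0$ and $\Sigma=(-1)\oplus I_4$, and the displayed product is a right decomposition. The forms are not orthosymmetric, $A$ is singular and has a negative eigenvalue, and $\ker A\neq\ker F$.
\end{exmp}

\begin{exmp}
Take the real bilinear forms $N=(1)$ and $M=\mathrm{diag}(1,-1)$, and $F=\left(\begin{smallmatrix}1\\1\end{smallmatrix}\right)$. Then $F$ is admissible and $A=0$. The space $\cL(F)$ consists of the multiples of $F$, on which $q$ vanishes. So $F=F_0$ is its own core and has one column, and no right decomposition exists.
\end{exmp}

\end{document}
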